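# ON THE SYMMETRIC KERNELS THAT MAKE STAR-SHAPED VARIATIONAL-HEMIVARIATIONAL INEQUALITIES SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadli and Yao solved a variational-hemivariational inequality in a reflexive Banach space $V$ when the constraint set is star-shaped with respect to a ball of a Hilbert space in which $V$ is compactly embedded. We replace the ball by a homothetic copy of a closed, convex, symmetric set $K\subset V$ containing no line. Let $\dim V\ge3$, and fix any nonpotential pseudomonotone operator with linear growth and quadratic coercivity. We prove that the inequality is solvable for all loads and all weakly closed constraint sets of this kind if and only if the polar of $K$ is norm compact. When the polar is not compact, we construct a constraint set for which an open set of loads admits no solution. For heat conduction with a nonconstant temperature-dependent conductivity in a bounded domain of $\mathbb R^d$, $d\ge3$, an $L^q$-ball suffices exactly when $q<2d/(d-2)$.

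**Keywords.** Clarke tangent cone; Compact embedding; Hemivariational inequality; Pseudomonotone operator; Star-shaped set.

## 1. INTRODUCTION

Variational-hemivariational inequalities describe equilibria governed by both convex and nonconvex superpotentials; see [1, 2]. Most of their existence theory requires a convex set of admissible states. Naniewicz [3] observed that convexity can give way to star-shapedness with respect to a ball, because the distance function then acts as an exact penalty. Goeleven [4] carried this idea to noncoercive problems, and Gasiński et al. [5] to evolution problems. Migórski and Fengzhen [6] treated variational-hemivariational inequalities, and Chadli and Yao [7, Theorem 3.1] weakened their assumptions.

In [7], the operator is pseudomonotone on a reflexive space $V$, and the ball belongs to a Hilbert space in which $V$ is compactly embedded. This is a strong requirement: in infinite dimensions it excludes every bounded subset of $V$. It is natural to ask whether a ball of $V$, a ball of a critical Lebesgue space, or a ball lying in a hyperplane would do. To our knowledge, no necessary condition on this set is available in the literature.

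In this paper, we answer the question for every closed, convex, symmetric set $K$ that contains no line. If $\dim V\ge3$ and the operator satisfies the growth, coercivity and pseudomonotonicity assumptions of [7], then star-shapedness with respect to a homothetic copy of $K$ guarantees solvability on weakly closed sets in exactly two cases: the polar $K^\circ$ is norm compact, or the operator is potential. In particular, for each nonpotential operator in this class, the theorem of [7] fails for every noncompact dense embedding. It also fails if the ball loses a single dimension. Nonsymmetric sets $K$ are not treated.

The sufficiency part (Theorem 3.1) adapts the penalty argument of [3, 7] and the direct method. The main contribution is the necessity part (Theorem 3.2). We compress a constraint set towards a plane in which the operator has nonzero circulation, and use pseudomonotonicity to show that only the restriction of the operator to this plane matters. The solutions are then removed either by a cusp or by an infinite ribbon whose two edges wind in opposite senses.

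Some ingredients have classical antecedents. Removing a fixed point along a noncompact sequence or ray goes back to Kakutani [8] and Klee [9], and in a uniform Lipschitz form to Lin and Sternfeld [10]. Making a form positive along a cycle by adding a differential is the simplest case of an idea of Sullivan [11]. That Clarke's cones can be inadequate at points which are not epi-Lipschitz is known from the finite-dimensional theory of Cornet and Czarnecki [12]. In our setting, the operator and the shape $K$ are both prescribed, the norm associated with $K$ need not control the operator, and the constraint set must be weakly closed.

## 2. PRELIMINARIES

Throughout, $V$ is a real reflexive Banach space with norm $\|\cdot\|$, closed unit ball $B_V$ and dual $V^*$. Weak convergence is written $\rightharpoonup$. The polar of $K\subset V$ is
$$K^\circ=\{v^*\in V^*:\langle v^*,v\rangle\le1\text{ for all }v\in K\}.$$

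**Definition 2.1.** A set $C\subset V$ is star-shaped with respect to $D\subset C$ if $(1-t)u+tw\in C$ for all $u\in C$, $w\in D$ and $t\in[0,1]$.

**Definition 2.2.** [13] Let $C$ be a subset of a normed space and $u\in C$. A vector $v$ belongs to the Clarke tangent cone of $C$ at $u$ if, whenever $C\ni u_n\to u$ and $t_n\to0^+$, there are $v_n\to v$ with $u_n+t_nv_n\in C$. For a real function $G$, not necessarily Lipschitz, we put
$$G^0(y;v)=\limsup_{y'\to y,\ \tau\downarrow0}\frac{G(y'+\tau v)-G(y')}{\tau}.$$

Two facts follow directly. If $C$ is star-shaped with respect to $\{w\}$, then $w-u$ is tangent to $C$ at $u$. If $\sigma\ge G^0(y;v)$, then $(v,\sigma)$ is tangent to the epigraph of $G$ at $(y,G(y))$.

For locally Lipschitz functions, $G^0(y;v)$ is sublinear in $v$ and upper semicontinuous in $y$, and $(\min\{G_1,G_2\})^0\le\max\{G_1^0,G_2^0\}$. If $G$ is also convex, then $G^0(y;v)\le G(y+v)-G(y)$; see [13].

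**Definition 2.3.** An operator $A:V\to V^*$ is

(i) B-pseudomonotone if $u_n\rightharpoonup u$ and $\limsup\langle A(u_n),u_n-u\rangle\le0$ imply $\liminf\langle A(u_n),u_n-v\rangle\ge\langle A(u),u-v\rangle$ for all $v\in V$;

(ii) of type $(S_+)$ if the same two conditions imply $\|u_n-u\|\to0$;

(iii) potential if it is the Gâteaux derivative of a functional on $V$.

**Lemma 2.1.** *Let $A$ be bounded and B-pseudomonotone, and let $u_n\rightharpoonup u$. Then $\liminf\langle A(u_n),u_n-u\rangle\ge0$. If also $\limsup\langle A(u_n),u_n-u\rangle\le0$, then $A(u_n)\rightharpoonup A(u)$. In particular, $A$ is demicontinuous.*

*Proof.* For the first claim, apply the definition with $v=u$ to subsequences. Under the additional assumption, the definition then gives $\liminf\langle A(u_n),u-v\rangle\ge\langle A(u),u-v\rangle$ for all $v$, which is weak convergence. $\square$

**Theorem 2.1.** ([14]; see also [1, Chapter 2]) *Let $\varphi:V\to\mathbb R$ be convex and continuous, and let $\mathcal T:V\to2^{V^*}$ be bounded, with nonempty closed convex values. Assume that*

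(i) *if $u_n\rightharpoonup u$, $\mathcal T(u_n)\ni u_n^*\rightharpoonup u^*$ and $\limsup\langle u_n^*,u_n-u\rangle\le0$, then $u^*\in\mathcal T(u)$ and $\langle u_n^*,u_n-u\rangle\to0$;*

(ii) *for some $u_0\in V$, $\inf_{u^*\in\mathcal T(u)}\langle u^*,u-u_0\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$.*

*Then $\mathcal T+\partial\varphi$ is surjective.*

The absence of a potential will be used only through the following lemma.

**Lemma 2.2.** *Let $A$ be bounded, demicontinuous and not potential, and let $x^*\in V^*\setminus\{0\}$. There are an ellipse $c(\theta)=u_*+\cos\theta\,b_1+\sin\theta\,b_2$, with $b_1,b_2$ independent and $\langle x^*,b_1\rangle=0\ne\langle x^*,b_2\rangle$, a compactly supported $C^1$ function $p$ on its plane, and $\mu>0$ such that*
$$\langle A(c(\theta))+p'(c(\theta)),c'(\theta)\rangle=\mu\quad\text{for all }\theta.\tag{2.1}$$

*Proof.* Suppose that the circulation $\int_0^{2\pi}\langle A(c),c'\rangle\,d\theta$ vanishes for all ellipses. On any affine plane, $A$ induces a continuous field whose mollifications have zero circulation on circles, and hence zero curl. Thus $A$ has zero circulation on all triangles, and $u\mapsto\int_0^1\langle A(tu),u\rangle\,dt$ is a potential, a contradiction.

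Some suitably oriented ellipse therefore has positive circulation. The circulation is continuous in $(b_1,b_2)$, so we may assume that $x^*$ does not vanish on both vectors. A shift of $\theta$ gives $\langle x^*,b_1\rangle=0$. Denote the circulation by $2\pi\mu$. Then $\mu-\langle A(c),c'\rangle$ has a periodic $C^1$ primitive. Regard it as a function of the polar angle and multiply it by a radial cutoff to obtain $p$. $\square$

## 3. PROBLEM STATEMENT AND MAIN RESULTS

We use the following hypotheses.

**[H$_A$]** $A:V\to V^*$ is B-pseudomonotone, and there are $\alpha,a_A>0$ such that, for all $u\in V$,
$$\|A(u)\|_{V^*}\le\alpha(1+\|u\|),\qquad\langle A(u),u\rangle\ge a_A\|u\|^2-\alpha(1+\|u\|).$$

**[H$_j$]** $i:V\to H$ is a compact linear map into a Banach space, and $j:H\to\mathbb R$ is locally Lipschitz with $\|\partial j(h)\|\le a_0+a_j\|h\|_H$, where $a_0,a_j\ge0$ and $a_j\|i\|^2<a_A$.

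**[H$_\varphi$]** $\varphi:V\to\mathbb R$ is convex and lower semicontinuous, hence continuous.

**[H$_K$]** $K=-K$ is a nonempty closed convex subset of $V$ containing no line.

**[H$_C$]** $C\subset V$ is closed and star-shaped with respect to $u_0+\rho K$ for some $u_0\in V$ and $\rho>0$.

Let $|\cdot|$ be the Minkowski functional of $K+B_V$. We write $T_C(u)$ and $T_C^V(u)$ for the Clarke tangent cones in $(V,|\cdot|)$ and $(V,\|\cdot\|)$, respectively. They coincide when $K$ is bounded. Given $f\in V^*$, the problem is:
$$\begin{cases}\text{Find }u\in C\text{ such that, for all }v\in T_C(u),\\ \langle A(u)-f,v\rangle+j^0(iu;iv)+\varphi(u+v)-\varphi(u)\ge0.\end{cases}\tag{3.1}$$

**Remark 3.1.** Let $V$ be densely and continuously embedded in a Banach space $E$, and let $K=V\cap B_E$. Then $|\cdot|$ is equivalent to $\|\cdot\|_E$ on $V$. By Schauder's theorem, $K^\circ$ is compact if and only if the embedding is compact.

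The sets in [H$_C$] are then the traces $C_0\cap V$ of the closed sets $C_0\subset E$ that are star-shaped with respect to a ball centered in $V$. Indeed, if $u\in V$ lies in the $E$-closure of $C$, then $(1-t)u+tu_0\in C$ for $0<t\le1$, so $u\in C$. Moreover, $C_0$ is the closure of its interior, so $C_0\cap V$ is dense in $C_0$ and $T_C(u)=T_{C_0}(u)\cap V$. When $E=H$ is a Hilbert space, (3.1) is thus the problem of [7].

**Lemma 3.1.** *Assume* [H$_K$].

(i) *$|\cdot|$ is a norm, $|\cdot|\le\|\cdot\|$, and $|\cdot|\le1$ on $K$.*

(ii) *If $K^\circ$ is compact, then $K$ contains a $|\cdot|$-ball centered at $0$, and weakly convergent sequences converge in $|\cdot|$.*

(iii) *If $K^\circ$ is not compact, then at least one of the following holds:*

* (N1) *some nonzero $|\cdot|$-continuous functional $x^*$ vanishes on $K$;*
* (N2) *there is a sequence $v_n\rightharpoonup0$ with $|v_n|=1$.*

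(iv) *Under* [H$_C$], *$T_C(u)\subset T_C^V(u)$ for all $u\in C$.*

*Proof.* (i) If $|v|=0$, then $\mathbb Rv\subset K+\varepsilon B_V$ for every $\varepsilon>0$. Hence $\mathbb Rv\subset K$ and $v=0$. The rest is clear.

(ii) The Minkowski functional of $K$ is $v\mapsto\max_{v^*\in K^\circ}\langle v^*,v\rangle$. It tends to zero along weakly null sequences. It is equivalent to $|\cdot|$ because $K$ contains a multiple of $B_V$.

(iii) If (N2) fails, then $V$ is compactly embedded in the completion of $(V,|\cdot|)$. By Schauder's theorem, $(K+B_V)^\circ$ is compact, and so is $K^\circ\cap B_{V^*}\subset2(K+B_V)^\circ$. Consequently $K^\circ$ is unbounded. Take $x_n^*\in K^\circ$ with $\|x_n^*\|\to\infty$. A subsequence of $x_n^*/\|x_n^*\|$ converges to a unit functional $x^*$ that vanishes on $K$, and then $|\langle x^*,v\rangle|\le|v|$ for all $v$.

(iv) Let $v\in T_C(u)$, $C\ni u_n\to u$ in $V$, and $t_n\to0^+$. There are $\delta_n\to0^+$, $k_n\in K$ and $w_n\in B_V$ with $u_n'=u_n+t_n(v+\delta_nk_n+\delta_nw_n)\in C$. Put $\sigma_n=t_n\delta_n/\rho$. Then
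$$C\ni\frac{u_n'+\sigma_n(u_0-\rho k_n)}{1+\sigma_n}=u_n+t_nv+o(t_n)\quad\text{in }V.\qquad\square$$

We begin with the existence result.

**Theorem 3.1.** *Assume* [H$_A$], [H$_j$], [H$_\varphi$], [H$_K$] *and* [H$_C$], *and let $f\in V^*$.*

(a) *If $K^\circ$ is compact, then (3.1) has a solution. If in addition $A$ is of type $(S_+)$, this remains true with $T_C^V$ in place of $T_C$.*

(b) *If $A$ is potential and $C$ is weakly closed, then (3.1) has a solution, even with $T_C^V$ in place of $T_C$.*

*Proof.* In Steps 1 and 2, tangent cones and $\psi^0$ refer to $|\cdot|$ for the first assertion of (a), and to $\|\cdot\|$ for the second.

**Step 1.** We construct a penalty. Let $g(u)=\inf\{t>0:u_0+(u-u_0)/t\in C\}$, and let $\rho K$ contain the $|\cdot|$-ball of radius $1/L$. If $u_0+(u-u_0)/t\in C$ and $t'>L|v|$, then $u_0+(u+v-u_0)/(t+t')$ lies in $C$, being a convex combination of that point and $u_0+v/t'$. Hence $g$ is $L$-Lipschitz for $|\cdot|$. Also $C=\{g\le1\}$.

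Put $\psi=(g-1)^+$. Since $g$ is positively homogeneous about $u_0$,
$$\psi^0(u;u_0-u)\le0\quad(u\in V),\qquad\psi^0(u;u_0-u)\le-1\quad(u\notin C).\tag{3.2}$$

Next, let $v$ be tangent to $C$ at $u\in C$, and let $u_n\to u$, $t_n\to0^+$. With $g_n=\max\{1,g(u_n)\}$, the points $w_n=u_0+(u_n-u_0)/g_n$ lie in $C$ and tend to $u$. Choose $v_n\to v$ with $w_n+t_nv_n/g_n\in C$. Then $\psi(u_n+t_nv_n)\le\psi(u_n)$. Therefore $\psi^0(u;v)\le0$.

**Step 2.** We prove (a). For $\lambda>0$, set
$$\Theta(u;v)=j^0(iu;iv)+\lambda^{-1}\psi^0(u;v),\qquad\mathcal T(u)=A(u)+\{\zeta\in V^*:\zeta\le\Theta(u;\cdot)\}.$$
Since
$$\Theta(u;v)\le(a_0+a_j\|iu\|_H)\|iv\|_H+\lambda^{-1}L|v|,$$
the map $\mathcal T$ is bounded and has nonempty closed convex values.

Let $u_n$ and $u_n^*=A(u_n)+\zeta_n$ be as in Theorem 2.1(i). The last estimate and Lemma 3.1(ii) give $\langle\zeta_n,u_n-u\rangle\to0$. By Lemma 2.1, $A(u_n)\rightharpoonup A(u)$ and $\langle A(u_n),u_n-u\rangle\to0$. In the $(S_+)$ case, also $\|u_n-u\|\to0$. Upper semicontinuity of $j^0$ and $\psi^0$ now yields $u^*\in\mathcal T(u)$. Condition (ii) follows from (3.2) and $a_j\|i\|^2<a_A$.

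Thus there is $u\in V$ with
$$\langle A(u)-f,v\rangle+\Theta(u;v)+\varphi(u+v)-\varphi(u)\ge0\quad\text{for all }v\in V.$$
If $u\notin C$, take $v=u_0-u$ and use (3.2) and an affine minorant of $\varphi$. This gives
$$\lambda^{-1}\le M(1+\|u\|)-(a_A-a_j\|i\|^2)\|u\|^2$$
with $M$ independent of $\lambda$, which is impossible for small $\lambda$. For such $\lambda$ we have $u\in C$, and $u$ is a solution by Step 1.

**Step 3.** We prove (b). A potential $F$ of $A$ satisfies
$$F(w)-F(u)=\int_0^1\langle A(u+t(w-u)),w-u\rangle\,dt.$$
By Lemma 2.1 and Fatou's lemma, $F$ is sequentially weakly lower semicontinuous. Integration along rays shows that $F+j\circ i+\varphi-f$ is bounded below by $\frac12(a_A-a_j\|i\|^2)\|u\|^2-M(1+\|u\|)$ for some $M$. It therefore attains its minimum on $C$ at some $u$. For $v\in T_C^V(u)$, compare its values at $u$ and at $u+t_nv_n\in C$, where $v_n\to v$. Dividing by $t_n$ and passing to the limit gives the inequality in (3.1). $\square$

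Our main result shows that there is no third case.

**Theorem 3.2.** *Let $\dim V\ge3$, and assume* [H$_A$] *and* [H$_K$]. *Suppose that $A$ is not potential and $K^\circ$ is not compact. Then there are a weakly closed set $C$ satisfying* [H$_C$] *and a nonempty open set of loads $f\in V^*$ for which problem (3.1), with $j=\varphi=0$, has no solution. The same holds with $T_C^V$ in place of $T_C$.*

The following lemma reduces the construction to conditions that involve $A$ only on a finite-dimensional subspace $X$.

Let $P$ be a $|\cdot|$-continuous projection of $V$ onto $X$, and let $e\in\ker P$. Let $e^*$ be a $|\cdot|$-continuous functional with $\langle e^*,e\rangle=1$ whose kernel $Y$ contains $X$. Let $V_0$ be a subspace containing $K$ and $\ker P$. For $G:Y\to\mathbb R$, put
$$\Sigma=\{y+se:y\in Y,\ s\ge G(y)\},\qquad T(y)=T_\Sigma(y+G(y)e),\qquad L_n=P+\tfrac1n(I-P).$$

**Lemma 3.2.** *Assume* [H$_A$], [H$_K$] *and the following condition.*

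(G1) *$G$ is $|\cdot|$-continuous and weakly lower semicontinuous, and there are $c_1,c_2>0$ such that, for $y\in Y$, $v\in Y\cap V_0$ and $\tau\in[0,1]$,*
$$G(y)\ge c_1|y|-c_2,\qquad G(y+v)\le G(y)+c_2|v|,\qquad G((1-\tau)y)\le(1-\tau)G(y)+c_2\tau.$$

*Assume also that, for each $|\cdot|$-bounded subset of $Y$, there are $R,\varepsilon>0$ such that every $y$ in this subset satisfies:*

(G2) *$w-y\in T(y)$ for some $w\in Y$ with $Pw=Py$ and $\|w\|\le R$;*

(G3) *some $v\in T(y)$ with $\min\{\|v\|,\|v+y\|\}\le R$ satisfies $\langle A(Py),Pv\rangle+\langle e^*,v\rangle\le-\varepsilon$.*

*Then $C_n=L_n\Sigma$ is weakly closed and satisfies* [H$_C$]. *For all large $n$, problem (3.1) on $C_n$, with $j=\varphi=0$, has no solution whenever $\|f+ne^*\|_{V^*}\le1/n$.*

*Proof.* By (G1), $\Sigma$ is weakly closed and, for large $s_0$, star-shaped with respect to $s_0e+\{v\in V_0:|v|\le1\}$. The map $L_n$ is an isomorphism for both norms and maps $V_0$ onto itself. This proves the first assertion.

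Suppose that, for infinitely many $n$, the point $u_n=L_n(y_n+s_ne)$ is a solution for a load $f_n$ as in the statement. Put $\xi_n=A(u_n)-f_n-ne^*$, so that $\|\xi_n-A(u_n)\|_{V^*}\le1/n$. Since $n\langle e^*,L_nv\rangle=\langle e^*,v\rangle$, we have
$$\langle\xi_n,L_nv\rangle+\langle e^*,v\rangle\ge0\quad\text{for all }v\in T_\Sigma(y_n+s_ne).\tag{3.3}$$

The choice $v=s_0e-y_n-s_ne$ gives
$$\langle\xi_n,u_n-s_0e/n\rangle+s_n\le s_0.$$
As $s_n\ge c_1|y_n|-c_2$, hypothesis [H$_A$] shows that $\|u_n\|$, $\|\xi_n\|_{V^*}$, $s_n$ and $|y_n|$ are bounded. For large $n$, the vector $v=-e$ violates the inequality in (3.3). Hence $y_n+s_ne$ is not interior to $\Sigma$, that is, $s_n=G(y_n)$.

Along a subsequence, $Py_n\to x\in X$. Then $|u_n-x|\to0$. Since $(u_n)$ is bounded in the reflexive space $V$, it follows that $u_n\rightharpoonup x$. In the norm of $V$, we have $L_ny_n=u_n+o(1)$, and $L_nw_n=Pw_n+o(1)$ for every bounded sequence $(w_n)$.

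Inserting the vectors from (G2) in (3.3), we therefore obtain $\limsup\langle A(u_n),u_n-x\rangle\le0$. Lemma 2.1 gives
$$\xi_n\rightharpoonup A(x),\qquad\langle\xi_n,u_n-x\rangle\to0.$$
The vectors $v_n$ from (G3) satisfy $L_nv_n=Pv_n-\tau_n(u_n-x)+o(1)$ with $\tau_n\in\{0,1\}$, and $(Pv_n)$ is bounded in $X$. Since also $A(Py_n)\rightharpoonup A(x)$,
$$\langle\xi_n,L_nv_n\rangle+\langle e^*,v_n\rangle=\langle A(Py_n),Pv_n\rangle+\langle e^*,v_n\rangle+o(1)\le-\varepsilon+o(1).$$
This contradicts (3.3). $\square$

*Proof of Theorem 3.2.* By Lemmas 3.1(iv) and 3.2, it suffices to construct $G$ with (G1)–(G3) in each of the cases (N1) and (N2).

**Step 1.** We fix the notation common to both cases. Apply Lemma 2.2 with the functional $x^*$ of (N1), or with any nonzero functional in case (N2). Hypothesis [H$_A$] is preserved by translations, up to the value of $\alpha$. We place the origin at the center of the ellipse in case (N1), and at $c(0)$ in case (N2).

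Let $X=\operatorname{span}\{b_1,b_2\}$, with the Euclidean norm $|\cdot|_2$ for which $b_1,b_2$ are orthonormal. Put $\omega(x)=A(x)|_X+p'(x)$. By continuity and coercivity, there is $\kappa\ge1$ such that
$$|\omega(x)|_2\le\frac\kappa2\quad\text{if }|x|_2\le3,\qquad\langle\omega(x),x\rangle\ge-\frac\kappa2|x|_2\quad\text{for all }x\in X.\tag{3.4}$$
Set $\Lambda=2\kappa$.

Since $\dim V\ge3$, the Hahn–Banach theorem provides $P$, $e$ and $e^*$. In case (N1), we normalize $\langle x^*,b_2\rangle=1$, take $x^*$ as the $b_2$-coordinate of $P$, and put $V_0=\ker x^*$. In case (N2), we put $V_0=V$.

The last inequality in (G1), with some constant, is preserved under sums. It holds for seminorms and for constants. It also holds for a Lipschitz function supported in a ball of radius $R$ about $0$. Indeed, for $\tau\le1/2$ only points of norm at most $2R$ matter, and for $\tau\ge1/2$ boundedness suffices.

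**Step 2.** We treat case (N1). Write $y=x+z$ with $x=Py=x_1b_1+x_2b_2$, and define
$$G(y)=|z|+p(x)+\Lambda\big||x|_2-1\big|+\chi(x),\qquad\chi(x)=\Big(\tfrac12-|x_1|-\sqrt{|x_2|}\Big)^+.$$
We have $\chi((1-\tau)x)\le(1-\tau)\chi(x)+\tau/2$ and $\big||x|_2-1\big|=|x|_2-1+2(1-|x|_2)^+$. Vectors of $V_0$ do not change $x_2$. Hence (G1) holds. Since $G^0(y;-z)\le0$, condition (G2) holds with $w=x$.

For (G3), suppose first that $x\ne0$. It suffices to find $b\in X$ with $|b|_2=1$ for which $\langle A(x),b\rangle+G^0(y;b)\le-\varepsilon$, where $\varepsilon=\min\{1,\mu\}$. We can then take $v=b-(\varepsilon+\langle A(x),b\rangle)e$.

* If $|x|_2>1$, take $b=-x/|x|_2$. The sum is at most $\kappa/2-\Lambda$ by (3.4).
* If $x=c(\theta)$, take $b=-c'(\theta)$. The sum is at most $-\mu$ by (2.1).
* If $0<|x|_2<1$, take $b=x/|x|_2$. Near $x$, motion along $b$ decreases neither $|x_1|$ nor $|x_2|$. Hence $\chi^0(x;b)\le0$, and the sum is at most $\kappa/2-\Lambda$.

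If $x=0$, we show that $-e\in T(y)$, which gives (G3). Let $\Sigma\ni y_n+s_ne\to y+G(y)e$ in $|\cdot|$, and let $t_n\to0^+$. Put
$$\eta_n=(|\langle x^*,y_n\rangle|+t_n)^{1/4}\to0.$$
Choose the sign $\pm$ to be that of $\langle x^*,y_n\rangle$, with either sign if this number is zero. For a constant $M$ and large $n$,
$$G(y_n\pm t_n\eta_nb_2)-G(y_n)\le t_n\Big(M\eta_n-\frac1{2\eta_n}\Big)\le-t_n.$$
Thus $y_n+s_ne+t_n(-e\pm\eta_nb_2)\in\Sigma$, as required.

**Step 3.** From now on we are in case (N2). We construct the ribbon. Split $Y\cap\ker P=\mathbb Re_0\oplus Z$ with $|\cdot|$-continuous projections, and write $y=x+y_0e_0+z$.

As $Z$ has finite codimension, (N2) yields $e_n\in Z$, $n\ge1$, with $e_n\rightharpoonup0$ and $|e_n|=1$. In particular, $\sup_n\|e_n\|<\infty$. Every normalized weakly null sequence in a Banach space has a basic subsequence [15, Section 1.5]. Applying this in the completion of $(Z,|\cdot|)$, we may assume that $(e_n)$ has biorthogonal functionals $e_n^*$ that are bounded in the dual of $(Z,|\cdot|)$. Define
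$$\nu(z)=\max\Big\{\sup_{n\ge1}|e_n^*(z)|,\ \frac{|z|}5\Big\},\qquad N(y)=\max\Big\{\nu(z),\ \frac{|x|_2}2\Big\}+|y_0|.$$
Then $N$ is a norm on $Y$ equivalent to $|\cdot|$, and $\nu(e_n)=1$. For a set $J$ of at most five indices, the projection $\Pi_Jz=\sum_{n\in J}e_n^*(z)e_n$ satisfies
$$\nu(\Pi_Jz)\le\nu(z),\qquad\|\Pi_Jz\|\le5\nu(z)\sup_n\|e_n\|.\tag{3.5}$$

Take a smooth function $\beta$ supported in $[-1,15]$, with $\beta(t)=t$ on $[0,14]$ and $\beta\ge0$ on $[0,\infty)$. Put
$$\gamma(t)=\sum_{n\ge1}\beta(t-5(n-1))\,e_n,\qquad t\ge0.$$
At most four terms are active on any interval of length $2$. Hence $\gamma,\gamma',\gamma''$ are bounded in $V$, and $\gamma(t)\rightharpoonup0$ as $t\to\infty$. Moreover, $\gamma(t)=te_1$ on $[0,4]$, and
$$\nu(\gamma(t))\ge\min\{t,8\},\qquad\nu(\gamma(t')-\gamma(t))\ge\min\{t'-t,1\}\quad(t\le t').\tag{3.6}$$
To check (3.6), evaluate a suitable $e_n^*$. For the first inequality, take $n=1$ if $t\le8$, and otherwise arrange $t-5(n-1)\in[8,13]$. For the second, arrange $t-5(n-1)\in[0,5]$ if $t'-t\le9$, and $t'-5(n-1)\in[1,6]$ otherwise.

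By (2.1), there is $r_0\in(0,1/2)$ such that $\langle\omega(x),b\rangle\ge\mu/2$ whenever $|x-c(\theta)|_2\le4r_0$ and $|b-c'(\theta)|_2\le2r_0$ for some $\theta$. Choose $k$ with
$$\frac{\mu k}2\ge1+\frac32\Lambda\sup_t\nu(\gamma'(t)).\tag{3.7}$$
Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,2]$ and $\vartheta'=k$ on $[3,\infty)$. For $q=(t,r)\in Q=[0,\infty)\times[0,1]$, set
$$\Phi(q)=(1-r)\,c(\vartheta(t))+r\,c(-\vartheta(t))+re_0+\gamma(t),\qquad S=\Phi(Q).$$
The map $\Phi$ and its first two derivatives are bounded in $V$. We have $|P\Phi|_2\le2$, and $\Phi(t,r)=te_1+re_0$ for $t\le2$. With $|(t,r)|_1=|t|+|r|$, (3.6) gives
$$N(\Phi(q)-\Phi(q'))\ge\min\{|q-q'|_1,1\}.\tag{3.8}$$

Write $h_y(v)=\langle\omega(Py),Pv\rangle$. Note that
$$P\partial_t\Phi=\vartheta'\,[(1-r)c'(\vartheta)-rc'(-\vartheta)].$$
If $N(y-\Phi(q))\le r_0$, then (3.4) and the choice of $r_0$ give
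$$\begin{gathered}h_y(v)\le\kappa N(v),\qquad|h_y(\partial_r\Phi(q))|\le\kappa,\\ h_y(-\partial_t\Phi(q))\le-\tfrac\mu2\vartheta'(t)\ \text{ if }r\le r_0,\qquad h_y(\partial_t\Phi(q))\le-\tfrac\mu2\vartheta'(t)\ \text{ if }r\ge1-r_0.\end{gathered}\tag{3.9}$$
Thus the circulation drives one edge of $S$ towards the origin and the other away from it.

**Step 4.** We estimate the distance $d(y)=\inf_{w\in S}N(y-w)$. Choose $B\ge1$ with
$$N(\Phi'(q)\zeta)\le B|\zeta|_1,\qquad N((\Phi'(q)-\Phi'(q'))\zeta)\le B|q-q'|_1|\zeta|_1.$$
If $d(y)<1/4$, then (3.8) shows that $y$ has a nearest point $\Phi(q)$. It also shows that nearest points $\Phi(q')$ of $y'$ satisfy $|q'-q|_1\le2d(y)+o(1)$ as $N(y'-y)\to0$.

Let $q+\zeta\in Q$ and $v=\Phi(q)+\Phi'(q)\zeta-y$. The point $q_\tau=q'+\tau(q+\zeta-q')$ lies in $Q$ for $\tau\in[0,1]$. By Taylor's formula, uniformly for $y'$ near $y$,
$$\begin{aligned}y'+\tau v-\Phi(q_\tau)={}&(1-\tau)(y'-\Phi(q'))+\tau(y'-y)\\&+\tau\big[\Phi(q)-\Phi(q')-\Phi'(q')(q-q')\big]\\&+\tau(\Phi'(q)-\Phi'(q'))\zeta+O(\tau^2).\end{aligned}$$
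Therefore $d^0(y;v)\le-d(y)+2Bd(y)\,(d(y)+|\zeta|_1)$. Fix $\delta=\min\{r_0,1/(40B)\}$. If $d(y)\le\delta$ and $|\zeta|_1\le\delta$, then
$$d^0(y;v)\le-\frac{d(y)}2,\qquad N(v)\le\frac1{20}.\tag{3.10}$$

**Step 5.** We define $G$ and verify (G1) and (G2). The function
$$\ell(y)=\tfrac12\nu(z)-e_1^*(z)-y_0$$
is sublinear and $\frac32$-Lipschitz for $N$, and $\ell\le N$ on $S$. For $m\ge3$, put
$$G_1=\ell-1+md,\qquad G_*=\min\{N,G_1\},\qquad G=p\circ P+\Lambda G_*.$$
On $U=\{G_1\le N\}$ we have $(m-\frac52)d\le1+\sup_S(N-\ell)$. Fix $m$ so large that
$$d(y)\le\frac{\delta}{4\Lambda}\quad\text{for all }y\in U.\tag{3.11}$$
The function $G$ is $|\cdot|$-Lipschitz, and $G_*-N$ vanishes outside the $N$-bounded set $U$. By Step 1, the three inequalities in (G1) hold.

Both $N$ and $\ell$ are weakly lower semicontinuous. To obtain this property for $G$, it suffices to show that $\liminf G_1(y_\iota)\ge G_*(y)$ whenever a net $y_\iota$ converges weakly to $y$. Given $\eta>0$, choose $q_\iota=(t_\iota,r_\iota)$ with $N(y_\iota-\Phi(q_\iota))\le d(y_\iota)+\eta$. Pass to a subnet that realizes the lower limit and along which $q_\iota$ converges in $[0,\infty]\times[0,1]$ and $P\Phi(q_\iota)$ converges.

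If $\lim t_\iota<\infty$, then $\Phi(q_\iota)$ converges to a point of $S$, and the lower limit is at least $G_1(y)-m\eta$. Otherwise, $\Phi(q_\iota)\rightharpoonup w\in X\oplus\mathbb Re_0$ with $N(w)\le2$, while eventually $\ell(\Phi(q_\iota))\ge3$ by (3.6). In that case,
$$\liminf G_1(y_\iota)\ge2+(m-\tfrac32)N(y-w)-m\eta\ge N(y)-m\eta.$$
This proves (G1).

If $y\notin U$, then $G_*=N$ near $y$, and (G2) holds with $w=Py$. If $y\in U$, let $\Phi(t,r)$ be a nearest point. Let $J$ consist of $1$ and the indices active in $\gamma$ on $[t-1,t+1]\cap[0,\infty)$, and put
$$\Pi(x+y_0e_0+z)=x+y_0e_0+\Pi_Jz.$$
By (3.5), $\Pi$ increases neither $N$ nor $\ell$. It also fixes the nearest points of all $y'$ close to $y$. Hence $G((1-\tau)y'+\tau\Pi y')\le G(y')$ for such $y'$ and $\tau\in[0,1]$, so $G^0(y;\Pi y-y)\le0$. By (3.5), condition (G2) holds with $w=\Pi y$.

**Step 6.** We verify (G3). For every $y\in Y$, we find $v\in Y$, with $\|v+y\|$ bounded independently of $y$, such that
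$$h_y(v)+\Lambda G_*^0(y;v)\le-\min\Big\{\frac1{m+2},\frac\delta2\Big\}.\tag{3.12}$$
Then $v+G^0(y;v)e$ is the vector required in (G3). For $y\in U$, let $\Phi(q)$, $q=(t,r)$, be a nearest point.

*Case 1: either $y\notin U$, or $G_1(y)=N(y)$ and $t<1$.* Take $v=-y$, so that $N^0(y;v)=-N(y)$. In the second alternative, the nearest points of $y'$ close to $y$ lie in the part $t\le2$ of $S$, where $\Phi$ is linear. Thus $d((1-\tau)y')\le(1-\tau)d(y')$, and $G_1^0(y;v)\le-G_1(y)-1\le-N(y)$.

In both alternatives, (3.4) bounds the left side of (3.12) by $(\kappa-\Lambda)N(y)\le-N(y)$. Since $0\le G_1(y)\le-1+(m+2)N(y)$, inequality (3.12) follows.

*Case 2: $G_1(y)<N(y)$.* Let $b=\partial_r\Phi(q)$ if $r\le1-r_0$, and $b=\partial_t\Phi(q)$ otherwise. Then
$$h_y(b)+\Lambda\ell(b)\le-1.$$
For the first choice, this follows from $\ell(b)=-1$ and (3.9). For the second choice with $t\le3$, we have $\ell(b)=-1/2$ and $h_y(b)\le0$. For $t\ge3$, use (3.7) and (3.9).

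Take $v=\Phi(q)+\delta b-y$. Since $G_*=G_1$ near $y$, (3.10) and (3.11) give
$$h_y(v)+\Lambda G_*^0(y;v)\le h_y(v)+\Lambda\ell(v)\le-\delta+2\Lambda d(y)\le-\delta/2.$$

*Case 3: $G_1(y)=N(y)$ and $t\ge1$.* By (3.6), $\nu(\gamma(t))\ge1+|P\Phi(q)|_2/2$. Hence $N$ is given by $\nu(z)+|y_0|$ near $y$. Let $b=-\partial_r\Phi(q)$ if $r\ge r_0$, and $b=-\partial_t\Phi(q)$ otherwise. Then
$$h_y(b)+\Lambda N^0(y;b)\le-1.$$
For the first choice, $y_0>0$ and $N^0(y;b)=-1$. For the second choice with $t\le3$, we have $h_y(b)\le0$ and, by convexity,
$$N^0(y;b)\le\frac{\nu(z-te_1)-\nu(z)}t\le-1+2d(y)\le-\frac12.$$
For $t\ge3$, use (3.7) and (3.9) again.

With $v=\Phi(q)+\delta b-y$, we obtain
$$h_y(v)+\Lambda N^0(y;v)\le-\delta+2\Lambda d(y)\le-\delta/2.$$
Moreover, $md(y)=1+N(y)-\ell(y)\ge1-\frac52d(y)\ge\frac12$. By (3.10),
$$h_y(v)+\Lambda G_1^0(y;v)\le2\Lambda N(v)-\frac{\Lambda\, md(y)}2\le\frac\Lambda{10}-\frac\Lambda4\le-\frac\delta2.$$
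Since $G_*^0\le\max\{N^0,G_1^0\}$, inequality (3.12) holds. This completes the proof. $\square$

The two theorems together give the characterization.

**Corollary 3.1.** *Let $\dim V\ge3$, and assume* [H$_A$] *and* [H$_K$]. *The following are equivalent.*

(a) *Problem (3.1) is solvable for all $f\in V^*$, all $j,\varphi$ satisfying* [H$_j$], [H$_\varphi$], *and all weakly closed $C$ satisfying* [H$_C$].

(b) *For each such $C$, problem (3.1) with $j=\varphi=0$ is solvable for a dense set of loads.*

(c) *$K^\circ$ is norm compact, or $A$ is potential.*

**Remark 3.2.** Theorem 3.2 of [7] asserts that B-pseudomonotonicity can be weakened to the condition that $\limsup\langle A(u_n),u_n-u\rangle\ge0$ whenever $u_n\rightharpoonup u$. A variant of Kakutani's example [8] shows that this is not possible without further assumptions. Let $V=\ell^2$, with standard basis $(e_n)$, let $\pi$ be the metric projection onto $B_V$, and put
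$$A(u)=u-\pi u+(1-\|\pi u\|)e_1+\sum_{n\ge1}\frac{(\pi u)_n}{n}\,e_{n+1}.$$
The map $I-\pi$ is monotone and the remainder has relatively compact range. Thus $A$ satisfies the weakened condition and both estimates in [H$_A$], and it is Lipschitz.

Suppose that $A(u)=0$. If $\|u\|\le1$, we get both $\|u\|=1$ and $u=0$. If $\|u\|>1$, the coordinates of $\pi u$ vanish one after another, which is again impossible. Hence there is no solution for $C=V$, $f=0$ and $j=\varphi=0$.

## 4. NONCONVEX HEAT CONDUCTION PROBLEM

We apply the characterization to a semipermeability model of the kind studied in [6, 7]. Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded connected Lipschitz domain, and let $\Gamma_1\subset\partial\Omega$ have positive surface measure. Put
$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\},\qquad\|v\|=\|\nabla v\|_{L^2},$$
and let $i:V\to L^2(\Omega)$ be the embedding. For a fixed $q\in[1,\infty]$, we assume the following.

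**[H$_k$]** The conductivity $k:\mathbb R\to[k_0,k_1]$ is continuous, where $0<k_0\le k_1<\infty$.

**[H$_{j_1}$]** $j_1:\mathbb R\to\mathbb R$ is locally Lipschitz and $|\partial j_1(s)|\le m_0+m_1|s|$, where $m_0,m_1\ge0$ and $m_1\|i\|^2<k_0$.

**[H$_q$]** $C\subset V$ is weakly closed and star-shaped with respect to $\{v\in V:\|v-u_0\|_{L^q}\le\rho\}$ for some $u_0\in V$ and $\rho>0$.

**Problem $(\mathscr P)$:** Find a temperature $u\in C$ such that
$$\int_\Omega k(u)\nabla u\cdot\nabla v\,dx+\int_\Omega j_1^0(u;v)\,dx\ge\int_\Omega fv\,dx\quad\text{for all }v\in T_C^V(u).$$

**Theorem 4.1.** *Assume* [H$_k$]. *Problem $(\mathscr P)$ is solvable for all $f\in L^2(\Omega)$ and all $j_1$, $C$ satisfying* [H$_{j_1}$], [H$_q$] *if and only if $k$ is constant or $q<2d/(d-2)$. Otherwise, it has no solution for $j_1=0$, some $C$ satisfying* [H$_q$], *and a nonempty open set of $f\in L^2(\Omega)$.*

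*Proof.* Let $\langle A(u),v\rangle=\int_\Omega k(u)\nabla u\cdot\nabla v\,dx$. This operator is continuous and satisfies the estimates in [H$_A$] with $a_A=k_0$. If $u_n\rightharpoonup u$, then $k(u_n)\nabla u\to k(u)\nabla u$ in $L^2$, so
$$k_0\|u_n-u\|^2\le\langle A(u_n),u_n-u\rangle+o(1).$$
Thus $A$ is of type $(S_+)$ and B-pseudomonotone.

If $k$ is constant, then $A$ is potential. Conversely, let $A$ have a potential $F$, and let $\widehat k$ be a primitive of $k$. For $u,v\in C_c^\infty(\Omega)$, we have $\langle A(u),v\rangle=-\int_\Omega\widehat k(u)\Delta v\,dx$. Hence, for $w\in C_c^\infty(\Omega)$, the function $(s,t)\mapsto F(u+sv+tw)$ is of class $C^2$. Equality of its mixed derivatives gives
$$\int_\Omega k(u)(w\Delta v-v\Delta w)\,dx=0.$$
Taking $w=1$ near the support of $v$, we see that $k(u)-k(0)$ is harmonic. It has compact support, so it vanishes. Since $u$ is arbitrary, $k$ is constant.

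The set $K=\{v\in V:\|v\|_{L^q}\le1\}$ satisfies [H$_K$]. If $q<2d/(d-2)$, then $K^\circ$ is compact by the Rellich–Kondrachov theorem and Remark 3.1. If $q\ge2d/(d-2)$, take $x_0\in\Omega$ and $0\ne\phi\in C_c^\infty(\mathbb R^d)$. The functions $n^{(d-2)/2}\phi(n(\cdot-x_0))$ tend weakly to zero in $V$, but not to zero in $L^q$. By Lemma 3.1(ii), $K^\circ$ is not compact.

Finally, $j(u)=\int_\Omega j_1(u)\,dx$ satisfies [H$_j$] on $L^2(\Omega)$, and $j^0(u;v)\le\int_\Omega j_1^0(u;v)\,dx$; see [13, Theorem 2.7.5]. Since $L^2(\Omega)$ is continuously and densely embedded in $V^*$, the assertions follow from Theorems 3.1 and 3.2. $\square$

**Remark 4.1.** For nonconstant $k$, Theorem 3.2 also shows that neither a ball of $V$ nor an $L^2$-ball of functions with a prescribed mean guarantees solvability. The boundedness of $\Omega$ matters as well. On $H^1(\mathbb R^d)$, the operator $u\mapsto-\Delta u+b\cdot\nabla u+u$ satisfies [H$_A$] and is not potential for any constant drift $b\ne0$. Its embedding into $L^2(\mathbb R^d)$ is not compact, so even a full $L^2$-ball is insufficient there, however small the drift.

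## REFERENCES

[1] Z. Naniewicz, P.D. Panagiotopoulos, Mathematical Theory of Hemivariational Inequalities and Applications, Marcel Dekker, New York, 1995.

[2] M. Sofonea, S. Migórski, Variational-Hemivariational Inequalities with Applications, Chapman & Hall/CRC, Boca Raton, 2018.

[3] Z. Naniewicz, Hemivariational inequality approach to constrained problems for star-shaped admissible sets, J. Optim. Theory Appl. 83 (1994), 97–112.

[4] D. Goeleven, Noncoercive hemivariational inequality approach to constrained problems for star-shaped admissible sets, J. Global Optim. 9 (1996), 121–140.

[5] L. Gasiński, Z. Liu, S. Migórski, A. Ochal, Z. Peng, Hemivariational inequality approach to evolutionary constrained problems on star-shaped sets, J. Optim. Theory Appl. 164 (2015), 514–533.

[6] S. Migórski, L. Fengzhen, Constrained variational-hemivariational inequalities on nonconvex star-shaped sets, Mathematics 8 (2020), 1824.

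[7] O. Chadli, J.-C. Yao, On variational-hemivariational inequalities with nonconvex constraints.

[8] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943), 269–271.

[9] V.L. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955), 30–45.

[10] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633–639.

[11] D. Sullivan, Cycles for the dynamical study of foliated manifolds and complex manifolds, Invent. Math. 36 (1976), 225–255.

[12] B. Cornet, M.-O. Czarnecki, Existence of generalized equilibria, Nonlinear Anal. 44 (2001), 555–574.

[13] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[14] F.E. Browder, P. Hess, Nonlinear mappings of monotone type in Banach spaces, J. Funct. Anal. 11 (1972), 251–294.

[15] F. Albiac, N.J. Kalton, Topics in Banach Space Theory, Springer, New York, 2006.
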